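# On The Computational Complexity Of Bi-Clustering With A Hidden Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Monochromatic bi-clustering predicts the interaction of two objects from their clusters. We study the model in which the prediction may also depend on which object comes first in a hidden ranking. Both the clusters and the ranking are unknown, and the cost is the number of wrong predictions. For every fixed number of clusters and every label matrix, we give a deterministic polynomial time approximation scheme for minimizing this cost on complete, unweighted inputs. It follows that edge editing to any fixed hereditary graph class of bounded lettericity has such a scheme. We complement the algorithm by showing that the problem becomes APX-hard when different blocks may use unrelated rankings.

# Chapter 1: Introduction

## 1.1 Background

Clustering and ranking are two basic ways to explain a table of pairwise observations. Both lead to NP-hard problems in which the number of unexplained entries is minimized. An additive error of $\epsilon n^2$ says little about a table that is explained well, so one would like a factor of $1+\epsilon$ on the cost itself.

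For clustering, Wulff [18] introduced the monochromatic cost, in which a *label matrix* prescribes one value for each pair of clusters. That work and its continuation [19] give a polynomial time approximation scheme (PTAS) for the number of agreements. For the number of disagreements, Giotis and Guruswami [10] gave a PTAS for correlation clustering with a fixed number of clusters, and Karpinski and Schudy [12] improved it to linear time. Fomin et al. [8] and Ban et al. [4] gave schemes that cover non-symmetric bi-clustering of binary matrices.

For ranking, Kenyon-Mathieu and Schudy [13] gave a PTAS for feedback arc set in tournaments. The bipartite version asks for the closest *nested* binary matrix, one whose rows form a chain under inclusion [15]. The best published ratio we know for it is 4, due to van Zuylen [17]. This problem and editing to a threshold graph are NP-hard (see [6]).

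The *letter graphs* of Petkovšek [16] combine clusters with a ranking. Alecu, Kanté, Lozin and Zamaraev [2] recognize $k$-letter graphs in time $f(k)n^3$, which settles the case of zero cost. We treat arbitrary cost.

## 1.2 Ranked Monochromatic Bi-clustering

A solution places the objects in $k$ clusters and orders them linearly. If $u$ precedes $v$, and their clusters are $a$ and $b$, it predicts the value $L(a,b)$ for the pair. The label matrix $L$ is arbitrary, so the prediction may change when $u$ and $v$ trade places. Each block of the predicted matrix is thus either monochromatic or a staircase.

### 1.2.1 Motivation

A model with $k$ monochromatic clusters distinguishes only $k$ kinds of objects. Biological agents of the same functional class may also differ in strength. For example, Flores, Valverde and Weitz [7] found that an infection network of phages and bacteria splits into modules, with nested structure inside the modules. One hidden ranking expresses such gradations while keeping the number of clusters small.

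### 1.2.2 Relation To Clustering And Ranking

The problems above are special cases.

- If no prediction depends on the order, we obtain monochromatic bi-clustering, both non-symmetric and symmetric (ignoring the diagonal). The latter includes correlation clustering with $k$ clusters.
- With one cluster, and the prediction that the earlier object wins, we obtain feedback arc set in tournaments.
- With a cluster of rows and a cluster of columns, and the prediction 1 exactly when the row comes first, we obtain nested matrices.
- For undirected graphs, the predictions with $k$ clusters are exactly the $k$-letter graphs. Threshold graphs arise from two letters.

In the general problem, two clusters may be interleaved along the whole ranking and differ only on a few members of a third cluster. How many such members there are depends on the position, and can range over $\log n$ orders of magnitude. Guessing a sample for each order of magnitude would already take time $n^{\Omega(\log n)}$.

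### 1.2.3 The Contribution of This Research

We prove that ranked monochromatic bi-clustering has a deterministic PTAS for every fixed $k$ (Theorem 3.1.1). The input must be complete and unweighted. There is no assumption on the label matrix, the cluster sizes or the noise. We deduce a PTAS for editing a graph into any fixed hereditary class of bounded lettericity (Theorem 3.2.1). The degree of the polynomial depends on $k$ and $\epsilon$, and the schemes cited above are much faster on their special cases.

The proof has two parts. A regularity argument with relative error produces polynomially many sets, among which are all the prefixes of some near-optimal ranking. A dynamic program, nested to depth $k+1$, then finds the ranking and the clusters together.

Chapter 2 shows that the common ranking cannot simply be dropped. Chapter 3 presents the algorithm, Chapter 4 gives the regularity argument, and Chapter 5 concludes.

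## 1.3 Preliminaries

Let $\Sigma$ be a finite alphabet with an involution $x\mapsto\bar x$. For graphs the involution is the identity, and for tournaments it exchanges "win" and "loss". We write $[k]=\{1,\dots,k\}$. For a statement $\mathcal E$, the value $[\mathcal E]$ is 1 if it holds and 0 otherwise.

**Definition 1.3.1.** *An **input matrix** on a set $V$ of $n\ge2$ objects has an entry $M(u,v)\in\Sigma$ for all $u\ne v$, with $M(v,u)=\overline{M(u,v)}$. A **label matrix** is any $L\in\Sigma^{k\times k}$. Every object and every cluster $a\in[k]$ has a given **side**, and each side has at least one cluster.*

For a rectangular matrix, the rows and the columns are the two sides. Pairs within a side carry a dummy symbol, which $L$ always predicts. For $u\neq v$ put
$$\mathrm{err}(u,a;v,b)=[M(u,v)\ne L(a,b)],$$
and let this be 0 for $u=v$.

**Definition 1.3.2.** *An **arrangement** $A$ of $I\subseteq V$ is a linear order of $I$, together with a cluster $A(u)$ on the side of $u$ for each $u\in I$. Its **cost** is*
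$$\mathrm{Mon}(A)=\sum_{u\text{ before }v}\mathrm{err}(u,A(u);v,A(v)).$$
*The least cost of an arrangement of $V$ is $\mathrm{OPT}$. A **prefix** of $A$ is the set of objects in an initial segment of its order, possibly empty.*

**Definition 1.3.3.** *Clusters $a,b$, possibly equal, are **ranked** with each other if $L(a,b)\ne\overline{L(b,a)}$.*

# Chapter 2: Hardness result

Our problem contains NP-hard problems [6], and its costs are integers below $n^2$. So it has no fully polynomial approximation scheme unless P = NP. In this chapter we show that a natural relaxation of the model has no PTAS either.

In *independently ranked bi-clustering* we are given a binary matrix whose columns are already divided into four clusters. We must divide the rows into two clusters and change as few entries as possible so that all eight blocks become nested. Each block may order its rows and columns in its own way.

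## 2.1 Construction

Let $G$ be a graph of maximum degree 3. Color its edges properly with four colors by Vizing's theorem, and order the edges of each color.

The rows are the vertices of $G$. An edge $e=\{u,v\}$ contributes two columns, $(e,u)$ and $(e,v)$, to the cluster of its color. For each edge $e\ni u$, row $u$ has a 1 in column $(e,u)$ and in both columns of every earlier edge of that color. All other entries are 0.

## 2.2 Reduction Proof

**Theorem 2.2.1.** *Independently ranked bi-clustering is APX-hard.*

*Proof.* Fix a division of the rows. If $e=\{u,v\}$ is not cut, its two rows and two columns form an identity submatrix inside one block, so one of these four entries must change. The submatrices of different edges are disjoint.

Conversely, for each uncut edge $e=\{u,v\}$, put a 1 in row $u$ and column $(e,v)$. Within a color, the two rows of an uncut edge are now comparable. The rows of any edge are contained in those of all later edges, and the remaining rows are zero. So every block is nested.

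The cost of a division is therefore its number of uncut edges. A maximum cut contains at least half of the edges, so a $(1+\epsilon)$-approximation gives a cut within a factor $1-\epsilon$ of the maximum. Max-Cut is APX-hard on graphs of maximum degree 3 [3]. ∎

# Chapter 3: Approximation Algorithm

## 3.1 Approximation Algorithm For Ranked Bi-clustering

**Theorem 3.1.1.** *There is a deterministic algorithm which, given an input matrix $M$, a $k\times k$ label matrix $L$ and $\epsilon\in(0,1]$, outputs an arrangement of cost at most $(1+\epsilon)\mathrm{OPT}$. It runs in time $n^{c}$, where $c=2^{\mathrm{poly}(k/\epsilon)}$.*

If $L$ is unknown, we try all label matrices. The theorem follows by applying the next two theorems with accuracy $\epsilon/3$. The first is proved in Chapter 4.

**Theorem 3.1.2.** *In time $n^{2^{\mathrm{poly}(k/\epsilon)}}$ one can compute a family $\mathcal P$ of subsets of $V$ that contains all prefixes of some arrangement of $V$ of cost at most $(1+\epsilon)\mathrm{OPT}$.*

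**Theorem 3.1.3.** *Suppose $\mathcal P$ contains all prefixes of an arrangement $g$ of $V$. Given $\mathcal P$, one can find an arrangement of cost at most $(1+\epsilon)\mathrm{Mon}(g)$ in time $|\mathcal P|^{O(k)}\,n^{2^{O(k)}/\epsilon^5}$.*

### 3.1.1 Further Notation

Set
$$\frac1\theta=\left\lceil \frac{70^{k+1}k}{\epsilon}\right\rceil,\qquad \epsilon_i=70^{i+1}k\theta,\qquad \kappa_i=\epsilon_{i-1}+3\theta,\qquad q=\frac{3k}{\theta^2},\qquad w=1+\theta^{-3}.$$
Then $\kappa_i\le\epsilon_i\le\epsilon$ for $0\le i\le k$.

A *price function* $p$ assigns a number $p(u,a)\ge0$ to each object and cluster. For an arrangement $A$, put
$$p(A)=\sum_u p(u,A(u)),\qquad \mathrm{val}_p(A)=\mathrm{Mon}(A)+p(A).$$

A *forecast* $F$ is a list of at most $kqw$ triples $(v,b,\omega)$, with $v\in V$, $b\in[k]$ and $\omega\in\{1/q,2/q,\dots,n/q\}$. It defines the price function
$$F(u,a)=\sum_{(v,b,\omega)\in F}\omega\cdot\mathrm{err}(u,a;v,b).$$

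### 3.1.2 Algorithm Overview

The algorithm builds the arrangement from left to right. A forecast is a guessed sample of the objects still to come. For each prefix and each forecast we keep one arrangement. Processing the input in pieces against guessed samples goes back to Goldreich, Goldwasser and Ron [11].

Replacing a stored arrangement by another causes an error, and we must keep these errors from accumulating. We do this in two ways. First, the forecast is overweighted by a factor $1+\kappa_i$, and the surplus released in one step pays for the error of that step. Second, the steps used in the analysis are long enough to release a surplus for every cluster that still matters. Within such a step one more cluster becomes negligible, so the step can be filled in recursively. Recursion on the number of clusters also appears in [10].

**Algorithm 1** $\mathrm{Arrange}(i,P,P',p)$, for sets $P\subsetneq P'$ in $\mathcal P$

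1. If $P'\setminus P$ is a single object, return it in the cheapest cluster of its side.
2. If $i=-1$, return any arrangement of $P'\setminus P$.
3. Let $\mathrm{List}(P)$ contain only the empty arrangement.
4. For each $Q\in\mathcal P$ with $P\subsetneq Q\subseteq P'$, in order of size, and each forecast $F$:
   - For each $Q_0\in\mathcal P$ with $P\subseteq Q_0\subsetneq Q$ and each $A\in\mathrm{List}(Q_0)$, define on $Q\setminus Q_0$ the prices
   $$p_A(u,a)=p(u,a)+\sum_{v\in Q_0\setminus P}\mathrm{err}(v,A(v);u,a)+(1+\kappa_i)F(u,a).$$
   Form the candidate consisting of $A$ followed by $\mathrm{Arrange}(i-1,Q_0,Q,p_A)$.
   - Let $A[Q,F]$ be a candidate minimizing $\mathrm{val}_p+(1+\kappa_i)F$, and add it to $\mathrm{List}(Q)$.
5. Return $A[P',\emptyset]$.

The output is $\mathrm{Arrange}(k,\emptyset,V,0)$.

### 3.1.3 Algorithm analysis

Let $f$ be the cluster map of $g$. Write $n_b(Y)$ for the number of $v\in Y$ with $f(v)=b$. For an arrangement $A$, let $\delta_b(A)$ be the number of its objects $u$ with $L(A(u),b)\ne L(f(u),b)$. We use repeatedly that
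$$L(a,b)\ne L(a',b)\quad\Longrightarrow\quad \mathrm{err}(u,a;v,b)+\mathrm{err}(u,a';v,b)\ge1\qquad(u\neq v). \tag{3.1}$$

The first lemma is a variant of the sampling lemmas of [4, 8].

**Lemma 3.1.4.** *Let $U$ and $T\neq\emptyset$ be disjoint sets of objects, and let $b\in[k]$. For arrangements $A$ of $U$ put $C(A)=\sum_{u\in U,\,v\in T}\mathrm{err}(u,A(u);v,b)$. There is a forecast $E$ of $q$ triples $(v,b,|T|/q)$ with $v\in T$, such that $E(g|_U)\le3C(g|_U)$ and, for all $A$,*
$$C(A)-C(g|_U)\le E(A)-E(g|_U)+\theta|T|\,\delta_b(A)+\theta\, C(g|_U).$$

*Proof.* Draw the $q$ objects independently and uniformly from $T$. For $u\in U$ and $a\in[k]$, let $Z(v)=\mathrm{err}(u,a;v,b)-\mathrm{err}(u,f(u);v,b)$. Let $\xi_{u,a}$ be the mean of $Z$ over $T$ minus its mean over the sample.

If $L(a,b)=L(f(u),b)$, then $\xi_{u,a}=0$. Otherwise $|Z|\le1$, and $Z(v)=1$ whenever $\mathrm{err}(u,f(u);v,b)=0$. So the variance of $Z$ is at most four times the mean of $\mathrm{err}(u,f(u);v,b)$ over $T$. Hence
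$$\mathbb E\Big[|T|\sum_{u,a}\xi_{u,a}^2\Big]\le \frac{4k}{q}C(g|_U).$$

By Markov's inequality, some sample satisfies both $E(g|_U)\le3C(g|_U)$ and $|T|\sum\xi_{u,a}^2\le4\theta^2C(g|_U)$. Now sum the inequality $\xi\le\theta+\xi^2/(4\theta)$, with $\xi=\xi_{u,A(u)}$, over the objects counted by $\delta_b(A)$, and multiply by $|T|$. ∎

For an interval $I$ of $g$, let $I^\circ$ be $I$ without its first object.

**Definition 3.1.5.** *A cluster $b$ is **covered** for $(I,p)$ if*
$$n_b(I^\circ)\le2\theta\,\big(p(u,a)+p(u,a')\big)$$
*for all $u\in I$ and all $a,a'$ with $L(a,b)\ne L(a',b)$. Otherwise it is **live**.*

**Lemma 3.1.6.** *Let $P\subsetneq P'$ be prefixes of $g$, let $I=P'\setminus P$, and let $0\le i\le k$. If at most $i$ clusters are live for $(I,p)$, then $\mathrm{Arrange}(i,P,P',p)$ returns an arrangement of value at most $(1+\epsilon_i)W$, where $W=\mathrm{val}_p(g|_I)$.*

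*Proof.* Single objects are solved exactly, so assume $|I|\ge2$. We use induction on $i$. Write $\kappa=\kappa_i$ and $\epsilon'=\epsilon_{i-1}$.

*Step 1: epochs.* Cut $I$ into intervals, called epochs, from right to left. If $R$ has already been cut off, the next epoch is the shortest nonempty interval $Y$ directly before $R$ with $n_b(Y)>\theta n_b(R)$ for every live $b$. If there is none, it is the whole remainder.

Number the epochs $I_1,\dots,I_m$ from left to right. Put $I_j=\emptyset$ for $j>m$, and $R_j=\bigcup_{l>j}I_l$. By construction:

(a) For $2\le j\le m$ and every live $b$, we have $n_b(I_j)>\theta n_b(R_j)$.

(b) If $|I_j|\ge2$, some live $b$ has $n_b(I_j^\circ)\le\theta n_b(R_j)$.

By (a), for live $b$ the count $n_b(R_j)$ shrinks by a factor of at least $1+\theta$ whenever $j\geq1$ grows by one. Since $(1+\theta)^{w-1}\ge\theta^{-2}$,
$$n_b(R_{j+w-1})\le\theta^2n_b(R_j)\quad(j\ge1),\qquad n_b(I_{j+w})\le\theta n_b(I_j)\quad(j\ge2). \tag{3.2}$$

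*Step 2: forecasts.* Let $g_j$ be $g$ restricted to $I_1\cup\dots\cup I_j$. For $2\le j\le m$ and each live $b$, apply Lemma 3.1.4 with $U=I_1\cup\dots\cup I_{j-1}$ and $T=I_j\cap f^{-1}(b)$. Let $C_j$ and $E_j$ be the sums, over live $b$, of the resulting $C$ and $E$. For all other $j$ they are zero. With $c_j=C_j(g_{j-1})$ we have
$$E_j(g_{j-1})\le3c_j,\qquad\sum_jc_j\le W. \tag{3.3}$$

Let $F_j=E_{j+1}+\dots+E_{j+w}$ and $S_j=\mathrm{val}_p+(1+\kappa)F_j$. Let $A_0$ be empty and $A_j=A[P\cup I_1\cup\dots\cup I_j,F_j]$. Define the excess
$$\gamma_j=S_j(A_j)-S_j(g_j).$$
Then $\gamma_0=0$. As $F_m$ is empty, the algorithm returns $A_m$, and we must show $\gamma_m\le\epsilon_iW$.

*Step 3: the recursive call.* Fix $j$, and write $A=A_{j-1}$ and $g'=g_{j-1}$. One candidate for $A_j$ is $A$ followed by the result $B$ of the call on $I_j$ with prices $p_A$. We claim that
$$\mathrm{val}_{p_A}(B)\le(1+\epsilon')\,\mathrm{val}_{p_A}(g|_{I_j}). \tag{3.4}$$
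This is clear if $|I_j|=1$, which by (b) is always the case when $i=0$.

Otherwise take $b$ from (b). By (3.2), the triples of cluster $b$ in $F_j$ have total weight at least $n_b(R_j)/2$. By (3.1) and (b), $b$ is covered for $(I_j,p_A)$. Clusters that were covered remain so, since $p_A\ge p$ and $I_j^\circ\subseteq I^\circ$. The induction hypothesis gives (3.4).

*Step 4: the growth of the excess.* Define $p_{g'}$ as $p_A$ was defined, with $g'$ in place of $A$. Put
$$G_j=\mathrm{val}_{p_{g'}}(g|_{I_j}),\qquad \alpha=E_j(A)-E_j(g'),\qquad \beta=C_j(A)-c_j,$$
$$D=\sum_{b\text{ live}}n_b(I_j)\delta_b(A),\qquad H_j=\sum_{b\text{ covered}}n_b(I_j)\delta_b(A),$$
where live and covered refer to $(I,p)$. We have four estimates.

- $E_{j+w}(A)-E_{j+w}(g')\le\theta D$, by (3.2). For $j=1$ both sides vanish.
- $\beta\le D$, and Lemma 3.1.4 gives $\beta\le\alpha+\theta D+\theta c_j$.
- $E_j(A)+E_j(g')\ge D$ by (3.1), so $\alpha\ge D-6c_j$ by (3.3).
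- $\mathrm{val}_{p_A}(g|_{I_j})\le G_j+\beta+H_j$.

The score of the candidate is
$$S_j(AB)=S_{j-1}(A)+(1+\kappa)\big(E_{j+w}(A)-E_j(A)\big)+\mathrm{val}_{p_A}(B).$$
The same identity holds for $g'$ followed by $g|_{I_j}$. Subtracting, and using (3.4) and $\kappa=\epsilon'+3\theta\le 1$,
$$\begin{aligned}
\gamma_j-\gamma_{j-1}&\le2\theta D-(1+\kappa)\alpha+\beta+\epsilon'D+\epsilon'G_j+2H_j\\
&\le\kappa D-\kappa\alpha+\theta c_j+\epsilon'G_j+2H_j\\
&\le(6\kappa+\theta)c_j+\epsilon'G_j+2H_j .
\end{aligned}$$

*Step 5: summation.* By (3.3), $\sum_jG_j\le W+2\sum_lE_l(g_{l-1})\le7W$. In the same way, $S_j(g_j)\le7W$.

We show $\gamma_j\le\epsilon_iW$ by induction on $j$. For $l\le j$, the hypothesis gives $p(A_{l-1})\le S_{l-1}(A_{l-1})\le8W$. Hence, for covered $b$,
$$\delta_b(A_{l-1})\,n_b(I^\circ)\le2\theta\big(p(A_{l-1})+p(g_{l-1})\big)\le18\theta W.$$
Since $H_1=0$ and $\sum_{l\ge2}n_b(I_l)\le n_b(I^\circ)$, we get $\sum_{l\le j}H_l\le18k\theta W$. Using $\epsilon'\ge k\theta$,
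$$\gamma_j\le(6\kappa+\theta+7\epsilon'+36k\theta)W\le(13\epsilon'+55k\theta)W\le70\epsilon'W=\epsilon_iW.\qquad∎$$

*Proof of Theorem 3.1.3.* Apply Lemma 3.1.6 with $i=k$ and $p=0$. There are at most $\Phi=(kn^2+1)^{kqw}$ forecasts. Each call makes at most $(|\mathcal P|\Phi)^2$ recursive calls, and the recursion has depth $k+1$. ∎

## 3.2 Hereditary Graph Classes

Given $L\in\{0,1\}^{k\times k}$, the *letter graph* of a word $a_1\dots a_n$ over $[k]$ joins $i<j$ exactly when $L(a_i,a_j)=1$. A class has *bounded lettericity* if, for some $k$, all its members are isomorphic to such graphs. It is *hereditary* if it is closed under taking induced subgraphs.

**Theorem 3.2.1.** *Let $\mathcal C$ be a fixed hereditary class of bounded lettericity that has graphs of every order. Minimizing the number of edge insertions and deletions that bring a given graph into $\mathcal C$ has a deterministic PTAS.*

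*Proof.* For each of the finitely many $L$, the words whose letter graphs lie in $\mathcal C$ form a language closed under deleting letters. Every such language is a finite union of products $Y_1\cdots Y_m$ [1]. Here each factor is either $\Gamma_i^*$ for some $\Gamma_i\subseteq[k]$, or consists of one letter $a_i$ and the empty word. It suffices to treat one product.

Guess which one-letter factors are used, and by which vertices. There are at most $(n+1)^m$ guesses. Each guessed vertex gets its own side, with the single cluster $(a_i,i)$. The other vertices share a side with the clusters $(a,i)$, $a\in\Gamma_i$. Discard guesses that leave a vertex without a cluster. Put
$$L'((a,i),(b,j))=\begin{cases}L(a,b)&i\le j,\\ L(b,a)&i>j.\end{cases}$$

Stably sorting an arrangement by the second coordinate preserves its predicted graph and produces a word of the product. Conversely, every word of the product, with any placement of the vertices, arises from an arrangement for some guess. Apply Theorem 3.1.1 to each guess and return the best result. ∎

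# Chapter 4: A Regularity Lemma For Rankings

Wulff [18] proposed approaching bi-clustering through a regular partition. To prove Theorem 3.1.2 we need a partition whose error is a fraction of OPT. We build a tree of nets, as in [14], after removing the objects that would give it a large degree. The objects attached to each node are then split by a spectral form of weak regularity [9].

Throughout the chapter,
$$1/\eta=\lceil10^9k^3/\epsilon^2\rceil,\qquad h=k/\eta,\qquad K=12k,\qquad J=\lceil\log_2n\rceil.$$

## 4.1 The Regularity Tree

For an input matrix $M$, put $d_M(u,u)=0$ and, for $u\neq v$,
$$d_M(u,v)=\big|\{z\notin\{u,v\}:M(u,z)\ne M(v,z)\}\big|+[M(u,v)\ne M(v,u)].$$

**Claim 4.1.1.** *$d_M$ satisfies the triangle inequality.*

*Proof.* Take distinct $u,v,u'$. The terms of objects outside this triple satisfy the inequality one by one. With $x=M(u,v)$, $y=M(v,u')$ and $z=M(u,u')$, it remains to show
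$$[x\ne\bar y]+[z\ne\bar z]\le\big([x\ne z]+[x\ne\bar x]\big)+\big([y\ne z]+[y\ne\bar y]\big).$$
If $z\ne\bar z$, each parenthesis is at least 1. If $z=\bar z$, then $x\ne\bar y$ implies $x\ne z$ or $y\ne z$. ∎

A *crowd at level $j$* is a set of $K$ objects whose pairwise distances lie in $[2^j,5\cdot2^j]$. We build one tree for each side.

1. Let $V_J$ be the side. For $j=J-1,\dots,0$, obtain $V_j$ from $V_{j+1}$ by removing crowds at level $j$ until none remains. Let $j(u)$ be the least $j$ with $u\in V_j$.
2. Let $N_j$ be a maximal subset of $V_j$ with pairwise distances at least $2^j$. The nodes at level $j$ are the pairs $(j,x)$ with $x\in N_j$. There is a single node at level $J$. For $j<J$, the parent of $(j,x)$ is a node $(j+1,y)$ with $d_M(x,y)<2^{j+1}$.
3. Attach each object $u$ to a node $(j(u),x)$ with $d_M(u,x)<2^{j(u)}$.

The objects attached to a node $\nu$ form its *group* $G(\nu)$. The groups in the subtree of $\nu$ form its *territory* $T(\nu)$.

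**Lemma 4.1.2.**

*(a) The territory of $(j,x)$ lies within distance $2^{j+1}-1$ of $x$.*

*(b) Every node has fewer than $K$ children.*

*(c) For $m\ge0$, a subset of one side with diameter at most $2^{j+m}$ meets at most $K^{m+1}$ territories at level $j$.*

*Proof.* For (a), sum the distances along a path of the tree. For (b), the children of a node at level $j+1$ have centers at pairwise distances in $[2^j,4\cdot2^j]$, and $V_j$ has no crowd at level $j$.

For (c), consider the ancestors at level $i=\min(j+m,J)$ of the nodes in question. If $i=J$, there is only one. Otherwise, by (a), their centers have pairwise distances in $[2^i,5\cdot2^i]$, so there are fewer than $K$. Now apply (b). ∎

Let $\mathbf M$ be the real matrix with rows indexed by $V$ and columns by $V\times\Sigma$. Its entry at $(u,(v,x))$ is 1 if $u\ne v$ and $M(u,v)=x$, and 0 otherwise. The squared distance between rows $u$ and $v$ is at most $2d_M(u,v)+2$. A subscript selects a set of rows, and $\|\cdot\|$ denotes the operator norm.

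**Lemma 4.1.3.** *A group $G$ at level $j$ can be split in polynomial time into at most $K_1=2^{\mathrm{poly}(1/\eta)}$ **parts** such that*
$$\|(\mathrm{Id}-\Pi_G)\mathbf M_G\|\le4\eta\sqrt{2^j|G|},$$
*where $\Pi_G$ replaces each row by the average over its part.*

*Proof.* Subtract one row of $\mathbf M_G$ from all its rows. The rows of the resulting matrix $\mathbf A$ have norm at most $R=\sqrt{2^{j+2}}$. Let $\mathbf A'$ be its projection on the top $2/\eta^2$ right singular vectors. Then $\|\mathbf A-\mathbf A'\|^2\le\eta^2R^2|G|/2$.

A grid cuts the ball of radius $R$ in this subspace into at most $K_1$ pieces of diameter at most $\eta R/2$. These define the parts. The contraction $\mathrm{Id}-\Pi_G$ annihilates matrices with equal rows, and maps $\mathbf A'$ to a matrix with rows of norm at most $\eta R/2$. So the norm in question is at most $(1/\sqrt2+1/2)\eta R\sqrt{|G|}$. The claimed bound is $2\eta R\sqrt{|G|}$, which leaves room for rational approximations of the singular vectors. ∎

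Number the objects $1,\dots,n$ so that all territories, groups and parts are intervals. The *slices* of such an interval are its intersections with the residue classes modulo $h$.

Let $\mathcal B$ be a set of nodes closed under taking parents. Its *cells* are the parts of $G(\nu)$ for $\nu\in\mathcal B$, and the territories of the topmost nodes outside $\mathcal B$. They partition $V$. Put
$$m_0=\lceil\log_2(8k/\eta^2)\rceil,\qquad t=(J+1)\,k2^kK^{m_0+1}.$$

**Definition 4.1.4.** *A set is **simple** if it is a union of slices of cells of some $\mathcal B$ with $|\mathcal B|\le t$. The family $\mathcal P$ consists of all unions of a simple set and a possibly empty arithmetic progression in $\{1,\dots,n\}$.*

Exploring from the at most $k$ roots, we can describe $\mathcal B$ by $k+Kt$ bits. It has at most $k+(K+K_1)t$ cells, each with at most $h$ slices. Since $t$ is proportional to $\log n$, the family $\mathcal P$ can be listed within the time claimed in Theorem 3.1.2.

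## 4.2 The Regularity Tree And Ranked Bi-clustering

A group at level 0 is *intact* in an arrangement if it lies in one cluster and occupies consecutive positions, in the order of its numbering. Fix an optimal arrangement with as many intact groups as possible.

Let $f$ be its cluster map and $<$ its order. Let $X$ be the input matrix that it predicts, so $X(u,v)=L(f(u),f(v))$ for $u<v$. Let $e(u)$ be the number of $v$ with $X(u,v)\ne M(u,v)$. Then $\sum_ue(u)=2\,\mathrm{OPT}$.

**Lemma 4.2.1.**

*(a) $|d_M(u,v)-d_X(u,v)|\le e(u)+e(v)$.*

*(b) If $u<v$ lie in cluster $a$, then $d_X(u,v)$ is the number of objects in $[u,v)$ whose cluster is ranked with $a$. The same holds with $(u,v]$. In particular, under $d_X$ each cluster is a set of points on a line.*

*(c) If $u,v$ have the same side, then $e(u)\le e(v)+d_M(u,v)+1$.*

*(d) $\sum_{u:\,j(u)\ge1}2^{j(u)}\le16K\cdot\mathrm{OPT}$.*

*(e) If a group $G$ at level 0 is not intact and $|G|>2k$, then $|G|\le2\sum_{u\in G}e(u)$.*

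*Proof.* Parts (a) and (b) follow directly from the definitions. For (c), move $u$ next to $v$ and into its cluster. Then $u$ has at most $e(v)+d_M(u,v)+1$ errors, and by optimality the move gains nothing.

For (d), a crowd at level $j$ has 12 members in one cluster. Suppose they all have $e<2^j/4$. By (a), their distances under $d_X$ lie strictly between $2^j/2$ and $11\cdot2^j/2$. This is impossible for 12 points on a line. So every removed crowd has a member $v$ with $e(v)\ge2^j/4$, and it contributes $K2^{j+1}\le8Ke(v)$ to the sum. The removed crowds are disjoint.

For (e), the members of $G$ are at distance 0 from each other. They therefore agree outside $G$, and all entries inside $G$ equal one symbol $x=\bar x$. If the inequality fails, more than $k$ members have no errors. Two of them share a cluster $a$, so $L(a,a)=x$. Move all of $G$, in numbering order, to the position and cluster of one of these two. Then no pair meeting $G$ is in error, $G$ is intact, and all intact groups stay intact. This contradicts the choice of the arrangement. ∎

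Call a node at level $j$ *noisy* if its territory contains an object with $e(u)\ge2^j/\eta^2$. Call it *quiet* if neither it nor any ancestor is noisy. The following *units* partition $V$, and each is divided into *classes*.

1. The territory of a topmost noisy node is a unit, and forms one class.
2. The group of a quiet node is a unit, and its parts are its classes.

A class is *fixed* if it has at most $h$ objects, or if it lies in an intact unit of the second kind. All other classes are *free*. A unit is *active* if it contains a free class. For an active unit $U$ whose node is at level $j$, put
$$s(U)=2^j+\max_{u\in U}e(u).$$

Let $\Pi$ be the orthogonal projection on $\mathbb R^V$ that averages over each free class and leaves the other coordinates unchanged. Put $\mathbf N=(\mathrm{Id}-\Pi)\mathbf M$.

**Lemma 4.2.2.** *Let $U$ be active and $s=s(U)$. Then $d_X\le4s-2$ on $U$, and*
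$$\|\mathbf N_U\|_F^2\le8s|U|,\qquad\|\mathbf N_U\|\le4\eta\sqrt{s|U|}.$$
*Moreover, $\sum_{U\text{ active}}s(U)|U|\le1000k\cdot\mathrm{OPT}$.*

*Proof.* By Lemma 4.1.2(a), $d_M\le2^{j+2}-2$ on $U$. With Lemma 4.2.1(a) this gives the bound on $d_X$. It also gives $\|\mathbf N_U\|_F^2\le8\cdot2^j|U|$. For a unit of the first kind, $2^j\le\eta^2s$, which bounds the operator norm as well. For the second kind, $\mathbf N_U$ is the matrix of Lemma 4.1.3 with some rows set to zero.

By Lemma 4.2.1(c), $s\le e(u)+5\cdot2^j$ for every $u\in U$. We consider three cases.

- For the first kind, $2^j\le\eta^2s$ gives $s\le2e(u)$.
- For the second kind with $j=0$, Lemma 4.2.1(e) gives $s|U|\le11\sum_{u\in U}e(u)$.
- For the second kind with $j\ge1$, the terms $5\cdot2^j|U|$ sum to at most $80K\cdot\mathrm{OPT}$, by Lemma 4.2.1(d).

The total is at most $(22+960k)\mathrm{OPT}$. ∎

## 4.3 Rounding The Optimal Arrangement

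Define a random map $\pi:V\to V$. On fixed classes it is the identity. Each slice of a free class independently chooses a uniformly random member of that class, and $\pi$ sends the whole slice to it.

The *rounded arrangement* puts $u$ in cluster $f(\pi(u))$ and orders the objects by the position of $\pi(u)$. Slices with the same image are placed one after another, each in numbering order.

**Lemma 4.3.1.** *The expected cost of the rounded arrangement is at most $(1+\epsilon)\mathrm{OPT}$.*

*Proof.* Let $X'$ be the matrix it predicts. Extend $X$ to the diagonal in two ways:
$$X^+(u,u)=L(f(u),f(u)),\qquad X^-(u,u)=\overline{L(f(u),f(u))}.$$
Encode these as real matrices $\mathbf X'$, $\mathbf X^+$ and $\mathbf X^-$, in the same way as $\mathbf M$ but keeping the diagonals of $X^\pm$. On the right, $\Pi$ acts on the object index of the columns. As $\mathbf M$ vanishes on the diagonal, twice the increase in cost equals $\langle\mathbf M,\mathbf X^+-\mathbf X'\rangle$. We compare both matrices with $\Pi\mathbf X^+\Pi$.

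*Averaging.* Exchanging the two objects of an entry and applying the involution is an isometry. It fixes $\mathbf M$ and maps $\mathbf X^+$ to $\mathbf X^-$. Hence
$$\langle\mathbf M,\mathbf X^+-\Pi\mathbf X^+\Pi\rangle=\langle\mathbf N,\mathbf X^+\rangle+\langle\mathbf N,\mathbf X^-\Pi\rangle. \tag{4.1}$$

Only the rows of active units contribute. Fix such a unit $U$, and let $s=s(U)$. Any two rows of $\mathbf X^\pm_U$ have squared distance at most $2(d_X+2)\le8s$. Within one cluster, the squared distance is exactly $2d_X$, by Lemma 4.2.1(b). Cut each cluster's points in $U$ into $1/\eta$ pieces of diameter at most $4\eta s$ on their line, and choose one row from each piece. This gives a decomposition
$$\mathbf X^\pm_U=\mathbf Z+\mathbf B+\mathbf C,\qquad \operatorname{rank}\mathbf B\le k/\eta,\qquad \|\mathbf B\|_F^2\le8s|U|,\qquad\|\mathbf C\|_F^2\le8\eta s|U|,$$
where all rows of $\mathbf Z$ are equal. Right multiplication by $\Pi$ preserves these properties.

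The columns of $\mathbf N_U$ sum to zero, so $\mathbf Z$ contributes nothing. By Lemma 4.2.2, the contribution of $U$ to each term on the right of (4.1) is at most
$$\|\mathbf N_U\|\sqrt{k/\eta}\,\|\mathbf B\|_F+\|\mathbf N_U\|_F\|\mathbf C\|_F\le20\sqrt{k\eta}\;s|U|.$$

*Pairs inside a class.* For $u\neq v$, the entries of $\mathbb E\mathbf X'$ and $\Pi\mathbf X^+\Pi$ at $(u,v)$ agree unless $u,v$ lie in the same free class $Q\subseteq U$. Let $m=|Q|>h$. For such a pair, the entry of $\Pi\mathbf X^+\Pi$ is the distribution of $X^+(x,y)$ for independent uniform $x,y\in Q$.

For each $y\in Q$, at most $4ks$ objects $x\in Q$ have $X^+(x,y)\ne X^+(x,x)$. Indeed, let $z$ be the last member of $Q$ in a cluster $b$. Every $x\in Q\setminus\{y,z\}$ in that cluster has $X(x,z)=L(b,b)$. All but $d_X(y,z)\le4s-2$ of them have $X(x,y)=X(x,z)$.

Using the first member instead, at most $4ks$ objects $x\in Q$ have $X^+(x,y)\ne X^-(x,x)$. Consequently, at most $8ks$ have $X^+(x,x)\ne X^-(x,x)$.

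- If $u,v$ share a slice, then $X'(u,v)$ is $X^+(x,x)$ or $X^-(x,x)$ with $x=\pi(u)$, the sign being fixed by the numbering. The two distributions differ by at most $4ks/m$ in total variation. There are at most $m^2/h$ such ordered pairs.
- Otherwise $X'(u,v)=X^+(\pi(u),\pi(v))$, unless $\pi(u)=\pi(v)$ is one of the $8ks$ exceptional objects. This has probability at most $8ks/m^2$.

So $Q$ contributes at most $4ksm/h+8ks\le12\eta sm$ to $\langle\mathbf M,\Pi\mathbf X^+\Pi-\mathbb E\mathbf X'\rangle$.

Altogether, the expected increase in cost is at most
$$26\sqrt{k\eta}\sum_{U\text{ active}}s(U)|U|\le26000\,k^{3/2}\sqrt\eta\cdot\mathrm{OPT}\le\epsilon\cdot\mathrm{OPT}.\qquad∎$$

**Lemma 4.3.2.** *For every outcome of $\pi$, all prefixes of the rounded arrangement belong to $\mathcal P$.*

*Proof.* The rounded order is a concatenation of *runs*: slices of free classes, intact units of the second kind, and the remaining objects taken singly. An initial segment of a run is an arithmetic progression. It therefore suffices to show that a nonempty prefix $P$ made of whole runs is simple.

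Let $z$ be the image under $\pi$ of the last object of $P$. Then $P$ contains every $u$ with $\pi(u)<z$, and no $u$ with $\pi(u)>z$. Let $\mathcal B$ be the set of quiet nodes whose territory contains objects $u,v$, possibly equal, with $u\le z\le v$. It is closed under taking parents.

A cell of $\mathcal B$ is either a class or the territory of a quiet node outside $\mathcal B$. Each slice of a class lies within one run. A territory of the latter kind is mapped into itself by $\pi$, and lies entirely before or entirely after $z$. So $P$ is a union of slices of cells. It remains to show $|\mathcal B|\le t$.

Take a node of $\mathcal B$ at level $j$, with $u\le z\le v$ in its territory, and let $a=f(u)$. The node is quiet, so $e(u),e(v)<2^j/\eta^2$. Hence $d_X(u,v)\le\rho$, where $\rho=3\cdot2^j/\eta^2$. We claim that every cluster $b$ ranked with $a$ satisfies one of the following.

(i) At most $\rho$ members of $b$ precede $u$.

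(ii) At most $\rho+1$ members of $b$ lie in $(u,z]$.

If $u=z$, then (ii) holds. Otherwise compare the members of $b$ before $u$ with those strictly between $u$ and $v$. Row $u$ of $X$ takes different values on these two sets, while row $v$ takes the same value on both. So one of the two sets is counted in full by $d_X(u,v)$, which proves the claim.

Fix $a$, and fix a choice of (i) or (ii) for each $b$. Let $Z$ be the set of objects $u\le z$ in cluster $a$ that satisfy these choices and have $e(u)<2^j/\eta^2$. There are at most $k2^k$ such sets, and the territory of every node of $\mathcal B$ at level $j$ meets one of them.

For $u<u'$ in $Z$, each $b$ ranked with $a$ has equally many members in $[u,u')$ and in $(u,u']$. This number is at most $\rho+1$, by (i) for $u'$ or by (ii) for $u$. By Lemma 4.2.1(a) and (b),
$$d_M(u,u')\le k(\rho+1)+2\cdot2^j/\eta^2\le 8k\,2^j/\eta^2\le2^{j+m_0}.$$
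By Lemma 4.1.2(c), $Z$ meets at most $K^{m_0+1}$ territories at level $j$. Summing over the sets $Z$ and the $J+1$ levels gives $|\mathcal B|\le t$. ∎

Lemmas 4.3.1 and 4.3.2 prove Theorem 3.1.2, and with it Theorem 3.1.1.

# Chapter 5: Conclusions

## 5.1 Conclusions and directions for further research

We have shown that every model of complete pairwise data built from a fixed number of clusters and one ranking can be fitted within a factor $1+\epsilon$ in polynomial time. Two natural extensions fail unless P = NP. Unrelated rankings in different blocks make the problem APX-hard, by Theorem 2.2.1. Also, bounded lettericity in Theorem 3.2.1 cannot be replaced by bounded linear clique-width. Disjoint unions of cliques have the latter property, and editing to them is APX-hard [5].

Our algorithm is far from practical, and we do not know whether the exponent of $n$ can be made independent of $\epsilon$. Our proof also does not cover interactions of three or more objects, where a cluster need not be a line in the sense of Lemma 4.2.1(b).
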